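\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathfrak M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dimE}{\dim_{\mathrm E}}
\newcommand{\sicdb}{\texttt{SI-CDB}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Price of Saturation in Dueling Bandits Is\\ Quasi-Polynomial in the Eluder Dimension}
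\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recent regret bounds for dueling bandits under the Bradley--Terry--Luce model avoid sigmoid saturation in their leading term, but they depend on the eluder dimension of a class of pairwise losses. We determine what is achievable under the usual assumption that the \emph{reward class} has eluder dimension $d$. We construct such a class on which every algorithm has linear regret for $d^{\Omega(\log d)}$ rounds. The same class is learned in $\tilde O(d)$ rounds once its rewards are scaled down, although the comparisons then become noisier. Conversely, for $N$ functions with range $[-B,B]$ and eluder dimension $d$ in each context, we achieve regret
\[
O\big((B\sqrt d\log N)^{1/3}T^{2/3}\big)+\tilde O\big(B\sqrt{S\,d\,T\log N}\big),\qquad S=\min\{B,\ d^{O(\log d)}\}.
\]
Under mild conditions on the parameters, the first term is optimal up to a constant, and the whole bound is optimal up to logarithms when $B$ is polynomial in $d$. Saturation therefore multiplies the worst-case learning time by a factor that first grows linearly in $B$ and then levels off at $d^{\Theta(\log d)}$.
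\end{abstract}

\section{Introduction}
In a contextual dueling bandit, the learner proposes two actions and is told only which one won \cite{yue}. Under the Bradley--Terry--Luce (BTL) model, the outcome is governed by a latent reward $r^*$ with values in $[-B,B]$:
\[
\PP(a\succ b\mid x)=\sigma\big(r^*(x,a)-r^*(x,b)\big),\qquad \sigma(u)=1/(1+e^{-u}).
\]
When two rewards are far apart, the sigmoid \emph{saturates}. A comparison then reveals their order and almost nothing about their distance. Many analyses pay for this with a factor $\kappa=1/\sigma'(2B)\asymp e^{2B}$.

Zhang, Li, Di, Zhang and Gu \cite{zhang} recently studied this effect for general reward classes $\cR$. Their algorithm, \sicdb, has a leading regret term $\tilde O(\sqrt{B\,d_{\rm loc}T\log N})$, and $\kappa$ appears only in an additive term. Here $N$ is a covering number and $d_{\rm loc}$ is a localized eluder dimension of the excess log losses on \emph{pairs} of actions. They bound $d_{\rm loc}$ for linear rewards.

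With scalar feedback, the standard assumption is that $\cR$ itself has eluder dimension $d$, and it gives regret $\tilde O(\sqrt{dT\log N}+Bd)$ \cite{russo}. Unlike $d_{\rm loc}$, this dimension does not involve the link function, so it cannot absorb any of the cost of saturation. This leads to our question:
\begin{center}
\emph{How much does saturation cost when the reward class has eluder dimension $d$?}
\end{center}
The cost is bounded uniformly in $B$, but not by any polynomial in $d$. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item[1.] We construct classes of eluder dimension $d$ that force regret $\Omega(BT)$ for $d^{\Omega(\log d)}$ rounds when $B$ is large. For $B$ and $T$ polynomial in $d$, they force regret $\tilde\Omega(\min\{BT,B^{3/2}\sqrt{dT}\})$ (Theorem~\ref{thm:lower}).
\item[2.] We prove an upper bound in which saturation enters through the factor $\min\{B,d^{O(\log d)}\}$, with no dependence on $\kappa$ or on the number of actions (Theorem~\ref{thm:upper}). Its remaining term, of order $T^{2/3}$, is optimal in $T$, $B$, $d$ and $\log N$ simultaneously (Theorem~\ref{thm:offset}).
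\item[3.] We show that no new analysis of \sicdb\ can give such a guarantee. With two actions and a single leaky ReLU neuron as the reward, its regret is linear for a number of rounds exponential in the dimension (Proposition~\ref{prop:neuron}).
\end{itemize}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Logarithms are natural. The letters $c$ and $C$ denote small and large positive universal constants, which may change between occurrences. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

\section{Related Work}
\noindent\textbf{Saturation.} Local curvature removes $\kappa$ from the leading term for logistic bandits \cite{faury} and for linear dueling bandits \cite{di}. Chen et al.\ \cite{chen} obtain sample complexity polynomial in $B$ for stochastic contexts. Localized eluder dimensions are due to Bakhtiari et al.\ \cite{bakhtiari}. Ben Yahmed et al.\ \cite{benyahmed} prove a bound of the same form as that of \cite{zhang}, using a dimension of the class of reward gaps. They conclude that preferences are as efficient as rewards. Our results show that this conclusion depends on measuring complexity on pairs.

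\noindent\textbf{General function approximation with preferences.} Other guarantees also use a dimension of a pairwise class \cite{sekhari}, or scale with the number of actions \cite{saha}. The closest work under our assumption is by Wang, Liu and Jin \cite{wang}. They show that adding an unknown constant to a class of eluder dimension $d$ raises the dimension at scale $\epsilon$ to at most $O(Bd^{3/2}/\epsilon)$. In their regret bound for one arm against a fixed reference, this gives a term of order $\kappa\,d^{3/4}T^{3/4}\sqrt{\log N}$, up to powers of $B$ and logarithms. We borrow their idea of discretizing the unknown constant.

\noindent\textbf{Techniques.} Our algorithm is an instance of Estimation-to-Decisions \cite{dec}, and the new part is the bound on the value of its per-round game. Lemma~\ref{lem:max} adapts the comparison between disagreement coefficients and the eluder dimension in \cite{frsx}. Hiding one good action behind a safe default is the apple-tasting pattern \cite{apple}, used for contextual bandits by Jia et al.\ \cite{jia}. In their construction the eluder dimension equals the number of hiding places, whereas ours has quasi-polynomially more hiding places than dimensions. The recursion in Lemma~\ref{lem:ramsey} is in the style of Erd\H{o}s and Hajnal \cite{erdos}.

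\section{Preliminaries}
Let $\cA$ be a finite action set. In round $t\in[T]$, the learner sees a context $x_t\in\cX$, which may depend on the past, and chooses $a_t,b_t\in\cA$. It observes a bit $o_t$ with mean $\sigma(\Delta_{r^*}(x_t,a_t,b_t))$, where $\Delta_r(x,a,b)=r(x,a)-r(x,b)$. As in \cite{zhang}, both arms are charged:
\[
\Regret(T)=\sum_{t=1}^TR_{r^*}(x_t,a_t,b_t),\qquad R_r(x,a,b)=2\max_{a'}r(x,a')-r(x,a)-r(x,b).
\]
\begin{definition}[Eluder dimension, \cite{russo}]
Points $z_1,\dots,z_n$ form an \emph{eluder sequence} for a class $\cF$ at scale $\epsilon'>0$ if every $t\in[n]$ has a \emph{witness pair} $f,f'\in\cF$ with
\begin{equation}\label{eq:eluder}
\sum_{s<t}\big(f(z_s)-f'(z_s)\big)^2\le\epsilon'^2<\big(f(z_t)-f'(z_t)\big)^2 .
\end{equation}
We write $\dimE(\cF,\epsilon)$ for the greatest length over scales $\epsilon'\ge\epsilon$, and $\dimE(\cF)$ for the greatest length over all scales.
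\end{definition}
The points of an eluder sequence are distinct, and $\dimE(\cF)$ does not change when $\cF$ is rescaled.
\begin{assumption}\label{ass}
The learner knows a class $\cR\ni r^*$ of functions $\cX\times\cA\to[-B,B]$ with $\log|\cR|\le m$. For each context $x$, the class $\cR_x=\{r(x,\cdot):r\in\cR\}$ satisfies $\dimE(\cR_x,1/T)\le d$. Here $B,m\ge1$, and $d\ge2$ is an integer.
\end{assumption}
The condition on $\cR_x$ follows from the usual global condition $\dimE(\cR,1/T)\le d$. Let $\MM(d,m,B,T)$ be the supremum, over classes satisfying Assumption~\ref{ass}, of the minimax expected regret.

\section{Methodology}
Algorithm~\ref{alg} predicts each comparison by a Bayesian mixture over $\cR$. It then randomizes over pairs so that every candidate reward either incurs little regret or visibly contradicts the prediction. Unlike an optimistic rule, it may ignore an action that is still plausibly optimal.

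\begin{algorithm}[H]
\caption{Estimation-to-Decisions \cite{dec} for BTL duels}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\cR$ and parameter $\gamma>0$. Let $\nu_1$ be uniform on $\cR$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and set $\hat P_t(a,b)=\EE_{r\sim\nu_t}\sigma(\Delta_r(x_t,a,b))$.
\STATE Choose a distribution $\pi_t$ on $\cA^2$ that minimizes
\[\max_{r\in\cR}\ \EE_{(a,b)\sim\pi_t}\Big[R_r(x_t,a,b)-\gamma\big(\sigma(\Delta_r(x_t,a,b))-\hat P_t(a,b)\big)^2\Big].\]
\STATE Play $(a_t,b_t)\sim\pi_t$, observe $o_t$, and update $\nu_t$ to $\nu_{t+1}$ by Bayes' rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{The Price of Saturation}
\begin{theorem}\label{thm:lower}
Let $d\ge C$, $T\ge64$ and $B\ge4\log(8T)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $2T\le d^{(\log d)/100}$, there are a class with range $[-B,B]$, $|\cR|\le2T$ and $\dimE(\cR)\le d$, and a fixed context sequence, such that every algorithm has, for some $r^*\in\cR$,
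\[
\EE\Regret(T)\ge cB\min\Big\{T,\ \sqrt{B\,d\,T^{1-23/\log d}/\log T}\Big\}.
\]
\item If $m\ge\log(2T)$, then with $S_0=\min\{B,d^{(\log d)/200}\}$,
\[
\MM(d,m,B,T)\ge cB\min\Big\{T,\ \sqrt{S_0^{1-23/\log d}\,d\,m\,T}\Big/\log T\Big\}.
\]
\end{enumerate}
\end{theorem}
The factors $T^{-23/\log d}$ and $S_0^{-23/\log d}$ are bounded below by constants when $T$ and $B$, respectively, are polynomial in $d$. The next theorem is the converse.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Let Assumption~\ref{ass} hold with $T\ge3$, and put $S=\min\{B,d^{C_0\log d}\}$. Algorithm~\ref{alg} with $\gamma=(B\sqrt d)^{1/3}(T/m)^{2/3}+B\sqrt{SdT/m}\,\log^2T$ satisfies
\[
\EE\Regret(T)\le C\,(B\sqrt d\,m)^{1/3}\,T^{2/3}+C\,B\sqrt{S\,d\,m\,T}\,\log^2T .
\]
\end{theorem}
These two theorems isolate the effect of saturation. Take a class from Theorem~\ref{thm:lower}(a) with $T=d^{\Theta(\log d)}$ and $B$ large, so that the regret is $\Omega(BT)$. Now divide its rewards by $B$. The eluder dimension and all rankings stay the same, and every comparison moves closer to a fair coin. Yet by Theorem~\ref{thm:upper}, the average regret falls below any fixed constant within $\tilde O(d)$ rounds.

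\begin{remark}
For an infinite class, run Algorithm~\ref{alg} on a $(1/T)$-net $\cR'\subseteq\cR$ in the supremum norm, with $m\ge\log|\cR'|$. The Kullback--Leibler (KL) divergence between Bernoulli laws with means $\sigma(u)$ and $\sigma(u')$ is at most $(u-u')^2/8$. Replacing $r^*$ by its nearest net point therefore changes the law of the interaction by at most $1/(2\sqrt T)$ in total variation. This adds at most $2B\sqrt T+4$ to the bound.
\end{remark}

\subsection{The Minimax Regret}
The $T^{2/3}$ term has a different cause: comparisons cannot see a constant added to all rewards in a context.
\begin{theorem}\label{thm:offset}
Let $B\ge1$, $C\log(2T)\le m\le d$ and $T\ge B\sqrt d\,m$. There is a class with range $[-B,B]$, $\log|\cR|\le m$ and $\dimE(\cR)\le d$ such that, with i.i.d.\ contexts, every algorithm has $\EE\Regret(T)\ge c\,(B\sqrt d\,m)^{1/3}T^{2/3}$ for some $r^*\in\cR$.
\end{theorem}
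Taking $B=1$ and $d=m\asymp\log T$ shows that the localized dimensions in the bound of \cite{zhang} cannot be replaced by any polynomial in $d$ and $m$, for any algorithm. Combining the three theorems gives the following.
\begin{corollary}\label{cor}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fix $\alpha>0$ and let $d$ be large enough in terms of $\alpha$. If $T\ge64$, $C\log T\le B\le d^\alpha$ and $C\log T\le m\le d$, then, with constants depending on $\alpha$,
\[
\MM(d,m,B,T)=\tilde\Theta\Big(\min\Big\{BT,\ (B\sqrt d\,m)^{1/3}T^{2/3}+B^{3/2}\sqrt{dmT}\Big\}\Big).
\]
\item Let $d\ge C$. The normalized regret $\sup_{B\ge1}\MM(d,d,B,T)/(BT)$ is at least $c$ when $64\le T\le d^{c\log d}$, and at most $1/d$ when $T\ge d^{C\log d}$.
\end{enumerate}
\end{corollary}

\subsection{A Lower Bound for \sicdb}
In round $t$, \sicdb\ computes a maximum likelihood estimate $r_1^t$ and plays its greedy action $a_t$. Its confidence set $\mathrm{Conf}_t$ contains the functions whose log loss is within a width $\beta_t$ of the minimum. It chooses $b_t$ by maximizing $J_t(b,r)=2r(x_t,b)-r_1^t(x_t,b)-2r(x_t,a_t)$ over $\cA\times\mathrm{Conf}_t$. Call the widths \emph{valid} if, whichever $r\in\cR$ is true, $r$ lies in all the confidence sets with probability at least $3/4$.
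\begin{proposition}\label{prop:neuron}
Let $\varphi(u)=\max\{u,u/2\}$. For all integers $D,T\ge1$, there are a fixed context sequence and a two-action class of rewards $\varphi(\langle\theta,\mu(x,a)\rangle)\in[-1,1]$, with $\theta\in\mathbb R^{D+1}$ and $\log|\cR|\le D$, on which \sicdb\ with any valid widths has, for some $r^*\in\cR$,
\[
\EE\Regret(T)\ge c\min\{T,\ e^{D/128}\sqrt T\}.
\]
\end{proposition}
Generalized linear models of this kind are the standard nonlinear example of a small eluder dimension. On this class, Theorem~\ref{thm:upper} applies with $d=2$ and gives regret $\tilde O(D^{1/3}T^{2/3})$.

\section{Proof Overview}
\noindent\textbf{Intuition.} Arrange the actions in levels that are $\log T$ apart, so that a duel between levels reveals only their known order. Each candidate reward lifts one action, its \emph{needle}, to the top. It may also distort the levels by any nondecreasing map. Scalar feedback would reveal the distortion and thus help to identify the candidate, so distortions lower the eluder dimension. Saturated comparisons do not see them. The question is how many needles monotone distortions can hide in dimension $d$.

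\noindent\textbf{Key Technique I: A Monotone Code on a Tree.} We place the levels at the leaves of a tree of arity $d^{1/8}$ and depth $H$. A candidate is constant on each subtree that hangs off the path to its needle. The constants increase from left to right, and their low-order digits form a Reed--Solomon codeword. A witness pair can then agree in at most $3H$ subtrees along the path to the point where it differs. This limits the branching of an eluder sequence: each unit of depth multiplies our bound on its length by a constant, and the number of levels by $d^{1/8}$. We can therefore take $H\asymp\log d$.

\noindent\textbf{Key Technique II: A Ramsey Argument.} By the minimax theorem, the upper bound reduces to priors under which no duel is informative. We must show that needles are rare under such a prior. Splitting the actions into $O(B)$ unsaturated groups gives the factor $B$. For the bound that is uniform in $B$, we sample many functions with needles. They rank the sampled actions in nearly the same order, except at their own needles. A monotone function with $q\asymp\sqrt d$ values is constant on one of any $q$ consecutive blocks. Hence we can double the length of an eluder sequence by using $O(d)$ times as many samples. After $\log_2(d+1)$ doublings, the sequence is longer than $d$, which is impossible.

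\section{Conclusion}
For reward classes of eluder dimension $d$, the exponential dependence on $B$ can be removed from every term of the regret. Saturation still has a cost. It lengthens learning by a factor of about $B$ while $B$ is polynomial in $d$, and by $d^{\Theta(\log d)}$ in the worst case over $B$.

\noindent\textbf{Limitations.} We do not determine the constant in the exponent of $d^{\Theta(\log d)}$. Theorems~\ref{thm:lower}(a) and~\ref{thm:offset} hold under the global eluder condition, but the factor $\sqrt m$ in Theorem~\ref{thm:lower}(b) uses the per-context one. Algorithm~\ref{alg} is tuned with $d$, $B$ and $T$, and it solves a linear program with $|\cR|$ constraints in each round.

\appendix
\section{Proof of Main Results}\label{app:main}
The lemmas stated in this appendix are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{lemma}[Monotone code]\label{lem:tree}
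Let $d\ge C$, $2\le J\le d^{(\log d)/100}$ and $k_J=\lfloor dJ^{-23/\log d}/32\rfloor$. Let $k\le k_J$ and $Lk\le J$. There are nondecreasing maps $\psi_\omega:[L]\to[0,1]$, indexed by $\omega\in[L]\times[k]$, such that the functions
\[
F_\omega(\ell,i)=\psi_\omega(\ell)+6\cdot\ind[(\ell,i)=\omega]
\]
on $[L]\times[k]$ form a class with $\dimE\le d$.
\end{lemma}
In this range $dJ^{-23/\log d}\ge d^{0.77}$, so $k_J\ge dJ^{-23/\log d}/64\ge1$.

\begin{lemma}[Hidden needle]\label{lem:needle}
Let $T\ge64$, $\lambda=\log(8T)$, $L\le B/(4\lambda)$, $Lk\le T$ and $n=\lceil\sqrt{T/(Lk)}\rceil$. Let $\cA=\{0\}\cup([L]\times[k])$, and let the contexts cycle through $[n]$. For $\omega\in[n]\times[L]\times[k]$, define $r_\omega(x,0)=0$ and
\[
r_\omega(x,(\ell,i))=-B+\lambda\ell+\frac B4\Big(\psi_{\omega,x}(\ell)+6\cdot\ind[(x,\ell,i)=\omega]\Big),
\]
where the $\psi_{\omega,x}:[L]\to[0,1]$ are arbitrary nondecreasing maps. These are $nLk\le2T$ functions with range in $[-B,B]$. For uniformly random $\omega$, every algorithm has $\EE\Regret(T)\ge\frac3{64}B\sqrt{LkT}$.
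\end{lemma}

Given integers $L_0,k_0\ge1$, set $k=\min\{k_0,T\}$ and $L=\min\{L_0,\lfloor T/k\rfloor\}$. Then $\frac12\min\{T,L_0k_0\}\le Lk\le T$. If $L_0\le B/(4\lambda)$, Lemma~\ref{lem:needle} gives regret at least
\begin{equation}\label{eq:needle}
cB\min\{T,\sqrt{L_0k_0T}\}.
\end{equation}

\noindent\textbf{Part (a).} Take $L_0=\lfloor B/(4\lambda)\rfloor$ and $k_0=k_{2T}$. Apply Lemma~\ref{lem:tree} with $J=2T$ and $nL$ levels, and identify $(x,\ell)$ with level $(x-1)L+\ell$. This defines the maps $\psi_{\omega,x}$. The difference $r_\omega-r_{\omega'}$ vanishes on action $0$ and equals $\frac B4(F_\omega-F_{\omega'})$ elsewhere, so $\dimE(\cR)\le d$. Since $L_0k_0\ge cBdT^{-23/\log d}/\log T$, the claim follows from \eqref{eq:needle}.

\noindent\textbf{Part (b).} Take $L_0=\max\{1,\lfloor S_0/(4\log(8T))\rfloor\}$, $J=2S_0d$ and $k_0=k_J\ge c\,dS_0^{-23/\log d}$. Split the horizon into $M=\min\{\lfloor m/\log(2T)\rfloor,\lfloor T/64\rfloor\}$ phases of length $T'=\lfloor T/M\rfloor\ge64$. Each phase is an instance of Lemma~\ref{lem:needle} with horizon $T'$, its own contexts and an independent needle. The product class has at most $(2T')^M\le e^m$ members.

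To define the distortions, apply Lemma~\ref{lem:tree} with $L+1$ levels, which is allowed because $(L+1)k\le J$. Set $\psi_{\omega,x}=\psi_{(\ell,i)}$ if $\omega=(x,\ell,i)$, and $\psi_{\omega,x}=\psi_{(L+1,1)}$ if the needle is in another context. Up to scaling and adding a fixed function, each $\cR_x$ is a restriction of the class in Lemma~\ref{lem:tree}, together with the action $0$ on which all functions agree. Hence $\dimE(\cR_x)\le d$.

The needle of a phase is independent of the earlier history, so \eqref{eq:needle} applies to each phase. The total is at least $cB\min\{T,\sqrt{ML_0k_0T}\}$. If $M=\lfloor T/64\rfloor$, this is at least $cBT$. Otherwise $M\ge cm/\log T$, and substituting $L_0$ and $k_0$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $\iota=\log(3+\gamma/B)$. We will show that in every round the minimum that defines $\pi_t$ is at most
\begin{equation}\label{eq:dec}
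\varepsilon_\gamma=C\bigg(\frac1T+\sqrt{\frac{B\sqrt d}{\gamma}}+\frac{B^2dS\iota^4}{\gamma}\bigg).
\end{equation}
This implies the theorem. Indeed, the cumulative log loss of the Bayesian mixture exceeds that of $r^*$ by at most $m$. Taking expectations and using Pinsker's inequality gives
\[
\EE\sum_t\big(\sigma(\Delta_{r^*}(x_t,a_t,b_t))-\hat P_t(a_t,b_t)\big)^2\le m/2 .
\]
Hence $\EE\Regret(T)\le T\varepsilon_\gamma+\gamma m/2$. If $T\le Sdm$, the theorem follows from $\Regret(T)\le4BT$. Otherwise $\iota\le C\log T$, and it follows by substituting $\gamma$.

\noindent\textbf{Reduction to uninformative priors.} Fix a context $x$ and a distribution $\nu$ on $\cF=\cR_x$. Below, expectations are over $f\sim\nu$, and $a_f$ is a fixed maximizer of $f$. Write $\Delta_f(a,b)=f(a)-f(b)$ and
\[
\bar R(a)=\EE\,\Delta_f(a_f,a),\qquad \bar P(a,b)=\EE\,\sigma(\Delta_f(a,b)),\qquad V(a,b)=\Var\sigma(\Delta_f(a,b)).
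\]
The mean squared error of any prediction is at least the variance. By the minimax theorem, it thus suffices to find, for each $\nu$, one pair with $\bar R(a)+\bar R(b)-\gamma V(a,b)\le\varepsilon_\gamma$. We may therefore assume that
\begin{equation}\label{eq:quiet}
V(a,b)\le\frac{\bar R(a)+\bar R(b)}{\gamma}\le v:=\frac{4B}\gamma\qquad\text{for all }a,b.
\end{equation}
Let $a_0$ minimize $\bar R$, and put $\rho=\bar R(a_0)$. Using the pair $(a_0,a_0)$, it remains to show that $2\rho\le\varepsilon_\gamma$. We may assume $\rho\ge C_1(1/T+1/\gamma)$ for a large constant $C_1$. We use three lemmas.

\begin{lemma}\label{lem:sigmoid}
There is $c_0>0$ such that the following holds. Let $Y\in[-2B,2B]$ be a random variable with $V=\Var\sigma(Y)\le c_0/B$, and let $\phi=\sigma^{-1}(\EE\sigma(Y))$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $|\EE Y|\le5$, then $|\phi-\EE Y|\le\min\{1,C(\sqrt V+BV)\}$ and $\EE\min\{(Y-\phi)^2,1\}\le CV$.
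\item If $\EE Y\le-5$, then $\PP(Y>-3)\le CV$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $b\in\cA$, $\cA'\subseteq\cA$, $\phi:\cA'\to[-6,6]$ and $h_f(a)=\Delta_f(a,b)-\phi(a)$. Suppose that $\EE\min\{h_f(a)^2,1\}\le w$ for all $a\in\cA'$. Then for $y\ge3/T$,
\[
\EE\Big(\max_{a\in\cA'}h_f(a)-y\Big)_+\le Cw\bigg(\frac dy+\frac{B\sqrt d}{y^2}+Bd\log(8B)\bigg).
\]
\end{lemma}

\begin{lemma}[Needles are rare]\label{lem:tail}
Suppose that $V(a,a')\le v$ for all pairs. Let $b\in\cA$, $\cA'\subseteq\cA$ and $y\in\mathbb R$ satisfy $\nu(\Delta_f(a,b)>y)\le w$ for all $a\in\cA'$. Then for $1\le g\le5B$,
\[
\nu\big(a_f\in\cA',\ \Delta_f(a_f,b)>y+g\big)\le d^{C\log d}\,\frac Bg\,\log^3\Big(\frac{20B}g\Big)\,(v+w).
\]
\end{lemma}
We may decrease $c_0$ without affecting the constant $C$ in Lemma~\ref{lem:sigmoid}.

\noindent\textbf{Case 1: $Bv>c_0$.} First, $\rho\le2B\le CB^3/\gamma$.

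For a second bound, we use Landau's argument for kings in tournaments \cite{landau}. Let $G(b)=\{a':\bar P(b,a')\ge1/2\}$, and choose $b$ to maximize $|G(b)|$. For every $a$ there is $a'\in G(b)$ with $\bar P(a',a)\ge1/2$. Otherwise $G(a)$ would contain both $G(b)$ and $a\notin G(b)$. By Chebyshev's inequality,
\[
\nu(\Delta_f(a,b)>2)\le\nu(\Delta_f(a,a')>1)+\nu(\Delta_f(a',b)>1)\le Cv .
\]
Apply Lemma~\ref{lem:tail} with $\cA'=\cA$ and $y=2$, and integrate over $g_1\le g\le2B$, where $g_1=Bv/c_0>1$. This gives
\[
\rho\le\bar R(b)\le2+g_1+d^{C\log d}Bv\,\iota^4\le d^{C\log d}B^2\iota^4/\gamma .
\]
Together, the two bounds give $2\rho\le\varepsilon_\gamma$ when $C_0$ is large enough.

\noindent\textbf{Case 2: $Bv\le c_0$.} Now Lemma~\ref{lem:sigmoid} applies to every pair. Moreover $B\le\gamma/B$, so $\log(20B)$ and $\log\gamma$ are at most $C\iota$. Let $U=\Delta_f(a_f,a_0)\ge0$, so that $\EE U=\rho$. Let $\delta(a)=\bar R(a)-\rho=\EE\Delta_f(a_0,a)$. Call $a$ \emph{shallow} if $\delta(a)<5$ and \emph{deep} otherwise. Then
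\begin{equation}\label{eq:split}
\frac\rho2\le\underbrace{\EE\big[(U-\rho/2)_+\ind[a_f\text{ shallow}]\big]}_{(I_1)}+\underbrace{\EE\big[U\,\ind[a_f\text{ deep}]\big]}_{(I_2)} .
\end{equation}

\noindent\textbf{Bounding $(I_1)$.} For $\theta\in\{\rho,2\rho,4\rho,\dots\}$, let $\cA_\theta$ be the set of shallow actions with $\theta\le\bar R(a)<2\theta$. For $a\in\cA_\theta$, put $\phi(a)=\sigma^{-1}(\bar P(a,a_0))$ and $h_f(a)=\Delta_f(a,a_0)-\phi(a)$. By \eqref{eq:quiet}, $V(a,a_0)\le3\theta/\gamma$. Lemma~\ref{lem:sigmoid}(a) gives $|\phi(a)|\le6$, $\EE\min\{h_f(a)^2,1\}\le C\theta/\gamma$ and
\[
|\phi(a)+\delta(a)|\le C\big(\sqrt{\theta/\gamma}+B\theta/\gamma\big)\le\theta/4,
\]
where the last step uses $\theta\gamma\ge C_1$ and $B/\gamma\le c_0$. If $a_f\in\cA_\theta$, it follows that
\[
U-\rho/2\le h_f(a_f)-\bar R(a_f)+\rho/2+\theta/4\le h_f(a_f)-\theta/4 .
\]
By Lemma~\ref{lem:max} with $y=\theta/4$, the set $\cA_\theta$ contributes at most $C(d+B\sqrt d/\theta+\theta Bd\iota)/\gamma$. At most $1+\log_2(1+5/\rho)\le C\iota$ of these sets are nonempty, and they all have $\theta\le2B$. Summing gives
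\[
(I_1)\le C\bigg(\frac{B\sqrt d}{\gamma\rho}+\frac{B^2d\iota}{\gamma}\bigg).
\]

\noindent\textbf{Bounding $(I_2)$.} By Lemma~\ref{lem:sigmoid}(b), every deep action satisfies
\begin{equation}\label{eq:deep}
\nu(\Delta_f(a,a_0)>-3)\le Cv .
\end{equation}
Apply Lemma~\ref{lem:tail} to the deep actions with $b=a_0$ and $y=-3$. Integrating over $3\le g\le2B+3$ gives $(I_2)\le d^{C\log d}Bv\,\iota^4$.

For a second bound, split the deep actions into at most $2B$ groups according to $\lfloor\delta(a)\rfloor$. Fix a group $\cA'$ and a member $b$ of it. For $a\in\cA'$, put $\phi(a)=\sigma^{-1}(\bar P(a,b))$ and $h_f(a)=\Delta_f(a,b)-\phi(a)$. Lemma~\ref{lem:sigmoid}(a) gives $|\phi(a)|\le2$ and $\EE\min\{h_f(a)^2,1\}\le Cv$. If $a_f\in\cA'$ and $\Delta_f(b,a_0)\le-3$, then $U\le h_f(a_f)-1$. By \eqref{eq:deep} and Lemma~\ref{lem:max} with $y=1$, the group contributes at most $CBdv\iota$. Hence $(I_2)\le CB^2dv\iota$.

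The two bounds give $(I_2)\le CB^2dS\iota^4/\gamma$. Substituting into \eqref{eq:split} and solving the quadratic inequality for $\rho$ proves \eqref{eq:dec}. \qed

\subsection{Proof of Theorem~\ref{thm:offset}}
For a small constant $c_1\le1/8$, set
\[
\epsilon=c_1(B\sqrt d\,m/T)^{1/3}\le c_1,\quad k=\lfloor m/18\rfloor,\quad K=\lfloor\sqrt d/8\rfloor,\quad s=\frac\epsilon{K+1/2},\quad q=\Big\lfloor\frac B{4s}\Big\rfloor .
\]
Then $B\sqrt d/(64\epsilon)\le q\le T^2/c_1$. Contexts are uniform on $\mathbb F_2^k$, and $\cA=[q]\times\{\pm1\}$. Write $\chi_w(x)=(-1)^{\langle w,x\rangle}$. For $j\in[q]$ and $w\in\mathbb F_2^k$, define
\[
r_{j,w}(x,(i,\varsigma))=\frac B2\chi_w(x)+sj+\epsilon\,\varsigma\,\chi_w(x)\,\ind[i=j].
\]
These $q2^k\le e^m$ functions have range in $[-B,B]$.

\noindent\textbf{Eluder dimension.} Let $\Gamma=r_{j,w}-r_{j',w'}$. Where the parities $\chi_w$ and $\chi_{w'}$ differ, $|\Gamma|\in[B/2,3B/2]$. Where they agree, $\Gamma=0$ if $j=j'$, and otherwise $\Gamma\in s(j-j')+\{0,\pm\epsilon\}$. These three numbers have absolute values in $[s/2,3B/8]$ that differ by at most $2\epsilon$. Their ratios are thus at most $1+4\epsilon/s=4K+3$ in absolute value.

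Consider an eluder sequence, and let $\Gamma$ be the difference of the witness pair at time $t$. If its parities agree at $z_t$, then $j\ne j'$, and $|\Gamma|\ge|\Gamma(z_t)|/(4K+3)$ everywhere. By \eqref{eq:eluder}, this forces $t\le(4K+3)^2$.

If its parities differ at $z_t$, then by \eqref{eq:eluder} they differ at no more than $8$ earlier points. Color the times of this second kind greedily with $9$ colors, avoiding the colors of those earlier points. Within a color, $w+w'$ is orthogonal to all earlier contexts but not to the current one. The contexts of one color are therefore linearly independent. Thus $\dimE(\cR)\le(4K+3)^2+9k\le d$.

\noindent\textbf{Regret.} We use the second moment method. Let $\PP_0$ be the law of the interaction when all answers are fair coins. Let $N_j$ count the rounds in which an action $(j,\pm1)$ is played, and put $n=\lceil16T/q\rceil\le T/2$. Since $\sum_jN_j\le2T$, some $j$ has $\PP_0(N_j\ge n)\le1/8$. Fix this $j$ and draw $w$ uniformly.

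Under $r_{j,w}$, the answer $\xi_t=2o_t-1$ has conditional mean $u_t\chi_w(x_t)$. Here $u_t\in[-\epsilon,\epsilon]$ is determined by the played pair, and $u_t=0$ in rounds not counted by $N_j$. Set $u_t=0$ after the $n$th counted round as well, which does not change the probability of $\{N_j\ge n\}$. The likelihood ratio against $\PP_0$ is then $\Lambda_t^w=\prod_{l\le t}(1+\xi_lu_l\chi_w(x_l))$. Since $(\Lambda_t^w)^2/\prod_{l\le t}(1+u_l^2)$ is a $\PP_0$-martingale, $\EE_0(\Lambda^w_t)^2\le e^{n\epsilon^2}$.

The average $\Lambda_t=2^{-k}\sum_w\Lambda_t^w$ is also a martingale. The context $x_t$ is independent of the past and the parities are orthonormal, so
\[
\EE_0(\Lambda_T-1)^2\le\sum_{t=1}^T\epsilon^2\,\EE_0\Big(2^{-k}\sum_w\Lambda_{t-1}^w\chi_w(x_t)\Big)^2\le T\,2^{-k}e^{n\epsilon^2}.
\]
For small $c_1$ we have $n\epsilon^2\le1+1024c_1^3m\le k/4$. As $m\ge C\log(2T)$, the right side is at most $1/16$. The total variation distance from $\PP_0$ is therefore at most $1/8$, and $N_j<n$ with probability at least $3/4$. Every uncounted round has regret $2\epsilon$, so $\EE\Regret(T)\ge3\epsilon T/4$. \qed

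\subsection{Proof of Corollary~\ref{cor}}
Both upper bounds follow from Theorem~\ref{thm:upper} and $\Regret(T)\le4BT$. In part (a), $S_0=B$ and $B^{-23/\log d}\ge e^{-23\alpha}$. Theorem~\ref{thm:lower}(b) thus gives $\tilde\Omega(\min\{BT,B^{3/2}\sqrt{dmT}\})$. This is $\tilde\Omega(BT)$ when $T<B\sqrt d\,m$, and for larger $T$ Theorem~\ref{thm:offset} supplies the remaining term. The lower bound in part (b) is Theorem~\ref{thm:lower}(a) with $B$ large. \qed

\subsection{Proof of Proposition~\ref{prop:neuron}}
Let $n=\min\{T,\lfloor e^{D/64}\rfloor\}$ and $\epsilon=\frac1{12}\sqrt{n/T}$. By Hoeffding's inequality and a union bound for random sign vectors, there are unit vectors $v_1,\dots,v_n\in\mathbb R^D$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. Put $v_0=0$. The contexts cycle through $[n]$, and $\cR=\{r_0,\dots,r_n\}$ is given by
\[
\theta_i=(1,v_i),\qquad\mu(j,0)=\epsilon\,(1,4v_j),\qquad\mu(j,1)=\epsilon\,(-2,8v_j).
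\]
For $i\ne j$ and $y=\langle v_i,v_j\rangle$, we get $r_i(j,0)=\epsilon(1+4y)$ and $r_i(j,1)=\epsilon(-1+4y)$. So action $0$ is better by exactly $2\epsilon$. In contrast, $r_j(j,0)=5\epsilon$ and $r_j(j,1)=6\epsilon$.

The feedback laws under $r_0$ and $r_j$ therefore differ only in the at most $2T/n$ rounds with context $j$. The total KL divergence is at most $(2T/n)(3\epsilon)^2/8=1/64$. By validity and Pinsker's inequality, under $r_0$ the function $r_j$ lies in every confidence set with probability at least $1/2$.

Suppose that $x_t=j$ and $r_j\in\mathrm{Conf}_t$. If $a_t=0$, then for every $r$,
\[
J_t(1,r_j)-J_t(0,r)=2\epsilon+r_1^t(j,0)-r_1^t(j,1)>0,
\]
so $b_t=1$. Thus action $1$ is played in either case, at a cost of at least $2\epsilon$ under $r_0$. The expected regret is at least $\epsilon T=\sqrt{nT}/12$. \qed

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

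\subsection{Proof of Lemma~\ref{lem:tree}}
\noindent\textbf{Construction.} Let $W=\lceil d^{1/8}\rceil$ and $H=\lceil8\log J/\log d\rceil$, so that $W^H\ge J$. Identify $[L]$ with the leftmost $L$ leaves of the complete $W$-ary tree of depth $H$. A point $(\ell,i)$ is \emph{below} a node if the leaf $\ell$ belongs to the subtree of that node.

Choose a prime $p\in[HW,2HW]$, and assign distinct elements of $\mathbb F_p$ to the $HW$ pairs (depth, position among siblings). This gives each non-root node $u$ a label $e(u)\in\mathbb F_p$. Since $Lk\le p^H$, we can assign distinct polynomials $P_\omega$ over $\mathbb F_p$, of degree less than $H$, to the indices $\omega$.

The \emph{pieces} of $\omega=(\ell,i)$ are the leaf $\ell$ and the siblings of the nodes on the path from the root to $\ell$. Their subtrees partition the leaves into at most $HW\le p$ intervals. Number the pieces $u_0,u_1,\dots$ from left to right. On the leaves below $u_j$, set
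\[
\psi_\omega=\frac{pj+P_\omega(e(u_j))}{p^2},
\]
reading field elements as integers in $\{0,\dots,p-1\}$. Then $\psi_\omega\in[0,1]$, and it increases strictly from one piece to the next.

\noindent\textbf{Two properties of a witness pair.} Let $z_1,\dots,z_n$ be an eluder sequence at any scale. Fix $t$, and let $F_\omega,F_{\omega'}$ be its witness pair, so that $\omega\ne\omega'$. Call a leaf \emph{tied} if $\psi_\omega=\psi_{\omega'}$ there. Put $A=49p^4+2$.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item At most $A$ of the points $z_1,\dots,z_{t-1}$ lie on untied leaves.
\item Among all children of nodes on the path from the root to $z_t$, at most $3H$ have a tied leaf in their subtree.
\end{enumerate}
For (P1), the sum in \eqref{eq:eluder} is less than $49$. Each earlier point on an untied leaf, other than $\omega$ and $\omega'$, contributes at least $p^{-4}$ to it.

For (P2), let $u$ be an internal node on the path. There are three cases.
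\begin{itemize}[leftmargin=*]
\item Neither $\omega$ nor $\omega'$ is below $u$. Both maps are then constant below $u$. The constants differ because $F_\omega(z_t)\ne F_{\omega'}(z_t)$, so no child of $u$ has a tied leaf.
\item Exactly one of them is below $u$, say $\omega$. Then $\psi_{\omega'}$ is constant below $u$, while $\psi_\omega$ takes disjoint sets of values below different children. At most one child has a tied leaf.
\item Both are below $u$. All but at most two children $u'$ are then pieces of both. A tie at such a child implies $P_\omega(e(u'))=P_{\omega'}(e(u'))$.
\end{itemize}
The children of the nodes on one path have distinct labels, and the two polynomials agree on fewer than $H$ labels. The total is therefore less than $2H+H$, which proves (P2).

\noindent\textbf{Counting.} Call a node \emph{heavy at time $t$} if more than $A$ of $z_1,\dots,z_{t-1}$ are below it. By (P1), a heavy node has a leaf in its subtree that is tied for the witness pair at time $t$. For $t>A+1$ the root is heavy, and we let $u(t)$ be the deepest heavy node on the path to $z_t$.

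We first count the values of $u(t)$. Give each non-root node that ever becomes heavy a \emph{rank}, namely the number of its siblings that became heavy earlier. Siblings become heavy at different times, so a node is determined by the ranks $c_1,\dots,c_h$ along its path. For $u(t)$, these ranks sum to at most $3H$ by (P2). Encode them by the binary word $1^{c_1}0\cdots1^{c_h}0$, padded with ones to length $4H$. This encoding is injective, so $u(t)$ takes at most $16^H$ values.

Next fix a node $u$ and count the times with $u(t)=u$. If $u$ is a leaf, there are at most $k$, since the points are distinct. Otherwise each such point enters a child that is not yet heavy, so each child receives at most $A+1$ of them. Apply (P1) and (P2) at the last such time. At most $A$ of the earlier points lie on untied leaves, and the others are below at most $3H$ children. The count is therefore at most $(3H+1)(A+1)$. Altogether,
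\[
n\le A+1+16^H\max\{k,(3H+1)(A+1)\}\le16^H\big(k+CH^5W^4\big).
\]
Finally, $16^H\le16J^{23/\log d}\le16d^{0.23}$ and $H\le1+\log d$. Hence $16^Hk\le d/2$, and the other term is $O(d^{0.73}\log^5d)$, which is at most $d/2$ for large $d$. \qed

\subsection{Proof of Lemma~\ref{lem:needle}}
The number of functions $Z=nLk$ lies in $[\sqrt{LkT},2\sqrt{LkT}]\subseteq[8,2T]$. The needle $\omega$ has reward in $[B/2,B]$, and every other nonzero action has reward in $[-B,-B/2]$. Each context occurs at least $\lfloor T/n\rfloor\ge\sqrt{LkT}/4$ times.

Run the algorithm against a reference environment that does not depend on $\omega$. In it, action $0$ beats all other actions, a higher level beats a lower one, and all remaining duels are fair coins. Stop after round $T$, or earlier at the end of the first round by which nonzero actions have been played at least $Z/4$ times. The stopped run plays at most $Z/4+2\le Z/2$ triples $(x,\ell,i)$. It therefore misses a uniform $\omega$ with probability at least $1/2$.

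Under $r_\omega$, a duel that avoids the needle has gap $0$ whenever the reference tosses a coin. Otherwise its gap is at least $\lambda$ in favor of the reference winner. We can thus couple the two runs so that each such answer differs with probability at most $\sigma(-\lambda)\le1/(8T)$. With probability at least $3/8$, the true run follows the stopped reference run and misses $\omega$ up to the stopping time.

On this event there are two possibilities. If nonzero actions were played at least $Z/4$ times, each play cost at least $B/2$. Otherwise the needle was never played in $T$ rounds, and each round in its context cost at least $B$. In both cases the regret is at least $B\sqrt{LkT}/8$. \qed

\subsection{Proof of Lemma~\ref{lem:sigmoid}}
Let $|y|\le5$ and suppose that $\phi>y+1$. Chebyshev's inequality for $\sigma(Y)$ gives $\PP(Y\le y+1/2)\le CV$. Hence $\EE Y\ge y+1/2-(2B+6)CV>y$ when $c_0$ is small. So $\EE Y\le y$ implies $\phi\le y+1$. By symmetry, $\EE Y\ge y$ implies $\phi\ge y-1$.

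In case (b) we obtain $\phi\le-4$, and the claim follows from Chebyshev's inequality. In case (a) we obtain $|\phi-\EE Y|\le1$, and so $|\phi|\le6$. Then $|\sigma(Y)-\sigma(\phi)|\ge\sigma'(7)\min\{|Y-\phi|,1\}$, which gives $\EE\min\{(Y-\phi)^2,1\}\le CV$. For the remaining bound, take expectations in
\[
|Y-\phi|\le\min\{|Y-\phi|,1\}+(2B+6)\min\{(Y-\phi)^2,1\}
\]
and use the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:max}}
Fix $g\ge y$. Put $\tau(u)=\min\{u^2/g^2,1\}$ and $w_g=w/\min\{g,1\}^2$, so that $\EE\tau(h_f(a))\le w_g$ for all $a\in\cA'$. Let $E=\{\max_{a\in\cA'}h_f(a)>g\}$ and $p=\nu(E)$. We show that
\begin{equation}\label{eq:max}
p\le C\big(d+B\sqrt d/g\big)w_g .
\end{equation}
Since $h_f\le8B$, integrating \eqref{eq:max} over $y\le g\le8B$ proves the lemma.

Assume $p>0$. Partition $[-B,B]$ into $M\le1+40B\sqrt d/g$ intervals of length at most $s=g/(20\sqrt d)$. Draw $f\sim\nu(\cdot\mid E)$, and let $a\in\cA'$ maximize $h_f$. Then draw $f'$ from $\nu(\cdot\mid E)$, conditioned on $f'(b)$ lying in the same interval as $f(b)$. The marginal law of $f'$ is $\nu(\cdot\mid E)$. For each fixed action $a$ we have $\nu(h_{f'}(a)>g/2)\le4w_g$. Writing $p_j$ for the probability of the $j$th interval under $\nu(\cdot\mid E)$, we get
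\[
\PP\big(h_{f'}(a)>g/2\big)\le\sum_{j:\,p_j>0}p_j\,\frac{4w_g}{p\,p_j}\le\frac{4Mw_g}p .
\]
Take $n=2d+2$ independent copies $(f_i,f_i',a_i)$. Call $i$ \emph{good} if
\[
h_{f_i'}(a_i)\le g/2\qquad\text{and}\qquad\sum_{j\ne i}\big[\tau(h_{f_i}(a_j))+\tau(h_{f_i'}(a_j))\big]\le1/30 .
\]
By independence, the sum has mean at most $2nw_g/p$. So $i$ fails to be good with probability at most $(4M+60n)w_g/p$.

Suppose that this is less than $1/2$. Then some outcome has $d+1$ good indices, and we keep exactly $d+1$ of them. On $\cA'$, the function $f_i-f_i'$ differs from $h_{f_i}-h_{f_i'}$ by a constant of size at most $s$. For each kept $i$, summing over the other kept indices $j$ gives
\[
\sum_j\big(f_i(a_j)-f_i'(a_j)\big)^2\le3\Big(\frac{g^2}{30}+ds^2\Big)\le\frac{g^2}9,\qquad f_i(a_i)-f_i'(a_i)>\frac g2-s>\frac g3 .
\]
This is an eluder sequence of length $d+1$ at scale $g/3\ge1/T$, a contradiction. Hence $p\le2(4M+60n)w_g$, which is \eqref{eq:max}. \qed

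\subsection{Proof of Lemma~\ref{lem:tail}}
We begin with the combinatorial step.
\begin{lemma}\label{lem:ramsey}
Let $I$ be a set of at least $2(2q^2)^h$ integers. For each $i\in I$, let $k_i$ be a nonincreasing function on $\{j\in I:j<i\}$. Suppose that all these functions take values in one set of size $q$. Then $I$ contains $i_1<i_1'<\dots<i_{2^h}<i'_{2^h}$ with $k_{i_t}(i_s')=k_{i_t'}(i_s')$ for all $s<t$.
\end{lemma}
\begin{proof}
The case $h=0$ is trivial. For $h\ge1$, we may assume $|I|=2(2q^2)^h$. Split the lower half of $I$ into $q$ consecutive blocks of equal size. For $i$ in the upper half, $k_i$ decreases at most $q-1$ times, so it is constant on some block. By the pigeonhole principle, a set $I'$ of at least $2(2q^2)^{h-1}$ indices in the upper half shares the same block and the same constant. That block also has at least $2(2q^2)^{h-1}$ elements. Apply the induction hypothesis to the block and to $I'$, and concatenate the two sequences.
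\end{proof}

Let $p>0$ be the probability to be bounded. Set
\[
\eta=\frac1{4\sqrt d},\quad q=\lceil3/\eta\rceil+1,\quad h=\lceil\log_2(d+1)\rceil,\quad \ell=\lceil\log_2(20B/g)\rceil,\quad n=1+2\ell q(2q^2)^h .
\]
Then $n\le\ell\,d^{C\log d}$. The range $[-B,B]$ is covered by at most $7B/g$ intervals of length $g$. For one of them, say $[y_0-g,y_0]$, the event
\[
E=\big\{a_f\in\cA',\ \Delta_f(a_f,b)>y+g,\ f(a_f)\in[y_0-g,y_0]\big\}
\]
has $\nu(E)\ge pg/(7B)$. It suffices to prove $\nu(E)\le200n^3(v+w)/\eta^2$. Suppose that this fails.

\noindent\textbf{A common order.} Draw $f_0,\dots,f_n$ independently from $\nu(\cdot\mid E)$, and put $a_i=a_{f_i}$ for $i\in[n]$. For $0\le i\le n$ and $j,l\in[n]\setminus\{i\}$, consider the conditions
\[
\big|\sigma(\Delta_{f_i}(a_j,a_l))-\bar P(a_j,a_l)\big|\le\eta/10\qquad\text{and}\qquad\Delta_{f_i}(a_j,b)\le y .
\]
The function $f_i$ is independent of $(a_j,a_l)$. Hence the conditions fail with probability at most $100v/(\eta^2\nu(E))$ and $w/\nu(E)$, respectively. There are at most $2n^3$ of each kind, so some outcome satisfies them all. Fix it, and relabel $[n]$ so that $f_0(a_1)\ge\dots\ge f_0(a_n)$.

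For $j<l$, both different from $i$, comparison with $f_0$ gives $\sigma(\Delta_{f_i}(a_j,a_l))\ge1/2-\eta/5\ge\sigma(-\eta)$. Thus
\begin{equation}\label{eq:mono}
f_i(a_l)\le f_i(a_j)+\eta\qquad\text{whenever }j<l\text{ and }i\notin\{j,l\}.
\end{equation}

\noindent\textbf{Rounding.} For $i\ge2$, let $u_i=\min_{j<i}f_i(a_j)$. Since $u_i\le f_i(b)+y$, we have $g<f_i(a_i)-u_i\le2B$. So for some $X\in\{g,2g,4g,\dots\}$, at least $(n-1)/\ell$ indices satisfy $X<f_i(a_i)-u_i\le2X$. For these $i$ and all $j<i$, the value $f_i(a_j)$ lies in $[y_0-3X,y_0]$. Therefore
\[
k_i(j)=\Big\lfloor\frac{\min_{l\le j}f_i(a_l)}{\eta X}\Big\rfloor\qquad(j<i)
\]
defines nonincreasing functions with values in one set of size $q$. By \eqref{eq:mono} and $X\ge1$,
\begin{equation}\label{eq:round}
0\le f_i(a_j)-\eta Xk_i(j)\le2\eta X .
\end{equation}
Among these indices, choose a set $I$ of $2(2q^2)^h$ that share the same value of $k_i(i-1)$. Then $|u_i-u_{i'}|\le\eta X$ for all $i,i'\in I$.

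\noindent\textbf{The eluder sequence.} Apply Lemma~\ref{lem:ramsey} to $I$ and keep the first $d+1$ pairs. Put $z_t=a_{i_t'}$, with witness pair $f_{i_t'},f_{i_t}$. By \eqref{eq:round},
\[
\sum_{s<t}\big(f_{i_t'}(z_s)-f_{i_t}(z_s)\big)^2\le d\,(2\eta X)^2=X^2/4 .
\]
On the other hand, $f_{i_t'}(z_t)>u_{i_t'}+X$, while \eqref{eq:mono} gives $f_{i_t}(z_t)\le u_{i_t}+\eta\le u_{i_t'}+2\eta X$. The two values differ by more than $X/2$. This is an eluder sequence of length $d+1$ at scale $X/2\ge1/T$, contradicting Assumption~\ref{ass}. \qed

\end{document}
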